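# Optimal Recovery of the Factor Trajectories in Functional Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional time series is often described by a few scalar factor processes, each multiplying a loading curve, plus functional white noise. The factor trajectories are usually estimated by projecting the curves on estimated loadings, which leaves an error that does not vanish. We determine when the trajectories can be recovered, and how accurately. The noise is Gaussian with an unknown covariance operator, and the factors need only have stationary ergodic increments. Recovery without a model for the factors is possible if and only if the loading space meets the Cameron–Martin space of the noise only at zero. Over Sobolev-type classes we find the minimax risk, including its constant. The dynamics enter this constant through one quantity: the Fisher information of one value of the process given all the others, minus the inverse variance. A single estimator attains this risk without knowing the smoothness, the loadings, the noise covariance or the law of the factors. It needs no moment condition, no mixing condition and no test for unit roots.

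**Some key words:** Cameron–Martin space; Fisher information; Functional dynamic factor model; $I(1)$ functional process; Pinsker constant.

**Short title:** Recovery of Factor Trajectories

## 1 Introduction

Yield curves, mortality curves and electricity load curves are recorded as sequences of functions whose evolution is governed by a few latent variables. The functional dynamic factor (FDF) model expresses this as
$$X_n(s)=\mu(s)+\sum_{k=1}^K\beta_{n,k}F_k(s)+\varepsilon_n(s),\tag{1}$$
where the $F_k$ are loading curves and $\{\varepsilon_n\}$ is functional white noise. The trajectories $\{\beta_{n,k}\}$ are what is plotted, interpreted and forecast. In a large panel they can be estimated consistently, because the factors dominate the noise as the cross-section grows (Bai, 2003). In model (1), signal and noise remain of comparable size.

Most of the theory for (1) concerns the loadings. Bathia et al. (2010) estimated their span from lagged autocovariances. Hays et al. (2012) fitted autoregressive factors by penalized likelihood. Martínez-Hernández et al. (2020) posed the problem of estimating the trajectories without a model, for both stationary and $I(1)$ factors. They projected the curves on the eigenfunctions of a standardized long-run covariance operator and studied the consistency of the loading space. Such projections retain part of the noise even when the loadings are known. For this reason Otto and Salish (2022) regard the factors as only partially identified. Hörmann and Jammoul (2022) recover the signal consistently, but their noise is measurement error on a grid rather than a random curve.

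The closest work is that of Diks and Wouters (2023). They regress the part of the noise inside the loading space on the part orthogonal to it. They show that this removes all the noise when a finite-dimensional noise space meets the loading space only at zero. Wouters and Diks (2026) obtain the parametric rate for this method for stationary vector series. Our population target is the infinite-dimensional version of theirs. For infinite-dimensional noise we know of no rate of convergence and no lower bound.

In this paper we solve the trajectory problem under Gaussian noise. Theorem 4.1 characterizes the trajectories that can be recovered and gives the smallest limiting error for the others. Theorem 4.2 gives the exact asymptotic minimax risk. It is the risk of Pinsker (1980) for a Gaussian sequence model with noise covariance
$$N^{-1}(\mathcal J-V^{-1})^{-1},$$
where $V$ is the variance of the trajectory and $\mathcal J$ is the Fisher information of one of its values given all the others. The lower bound holds even if the law of the factors is known, and our estimator attains it without that knowledge. The same algorithm and the same formula cover stationary, integrated, cointegrated, long-memory, nonlinear and heavy-tailed factors.

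Several ingredients come from other areas. Singularity of Gaussian measures also explains near-perfect classification of curves (Delaigle and Hall, 2012; Berrendero et al., 2018). Expressions like $\mathcal J-V^{-1}$ occur in Cramér–Rao bounds for source separation in fixed dimension (Pham and Garat, 1997; Adalı et al., 2014), and Chen and Bickel (2006) attained the bound for unknown i.i.d. sources. We use Stein's identity as Blanchard et al. (2006) did, together with score matching (Hyvärinen, 2005) and penalized blockwise shrinkage (Cavalier and Tsybakov, 2001). Meister (2011) obtained Pinsker constants in functional regression, where the response is observed.

Section 2 defines $V$ and $\mathcal J$. Section 3 gives the model and the estimator, and Section 4 states the results. Section 5 evaluates them in examples, and Section 6 is a discussion. All proofs are in the Appendix.

## 2 Preliminaries

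Let $\mathcal H=L^2[0,1]$. The sample consists of the times $0,\dots,N$. Let $\mathbb V$ be the $N$-dimensional space of vectors in $\mathbb R^{N+1}$ with sum zero. For a series $\{Z_n\}$ in $\mathbb R^K$, the letter $Z$ denotes the centered matrix with rows $(Z_n-\bar Z)^\top$, and $\Delta Z_n=Z_n-Z_{n-1}$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb V$ and for operator norms, and $|\cdot|$ for other Euclidean and $\ell^2$ norms.

A quadratic form $q$ on $\mathbb R^K$ may equal $+\infty$ outside a subspace. If $q$ is positive definite, the symmetric matrix $q^{-1}$ is defined by $v^\top q^{-1}v=\sup_a\{2v^\top a-q(a)\}$. It satisfies $q(q^{-1}v)=v^\top q^{-1}v$.

Let $\{Z_n,\,n\in\mathbb Z\}$ have strictly stationary ergodic increments. Its variance is
$$V(b)=\sup_N\ \mathbb E\|Zb\|^2/(N+1)\in[0,\infty].$$
Centered sums of squares are superadditive over blocks. Hence the supremum is a limit, and $V$ is a quadratic form. It is the ordinary variance in stationary directions and is infinite in $I(1)$ directions.

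Let $\mathcal T$ be the linear span of the functions $\cos(\sum u_n^\top Z_n)$ and $\sin(\sum u_n^\top Z_n)$, where $(u_n)$ is finitely supported and $\sum u_n=0$. These functions depend only on increments. With $\partial_n$ the gradient in $Z_n$, put
$$\mathcal J(a)=\sup_{g\in\mathcal T}\{2\,\mathbb E(a^\top\partial_0g)-\mathbb Eg^2\}\in[0,\infty].$$
This is the squared $L^2$ dual norm of $g\mapsto\mathbb E(a^\top\partial_0g)$, so it is a quadratic form. It follows the variational definition of Fisher information in Huber (1981) and requires no density.

We call $\{Z_n\}$ *reducible* if there are $a_0,b$ with $a_0^\top b=1$ such that:

- $\{b^\top\Delta Z_n\}$ is distributed as the increments of an i.i.d. Gaussian sequence, possibly of variance zero; and
- $\{b^\top\Delta Z_n\}$ is independent of $\{\Delta Z_n-a_0b^\top\Delta Z_n\}$.

**Proposition 2.1.** *Let $\{Z_n\}$ have stationary ergodic increments.*

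*(i) Its sum with an independent i.i.d. Gaussian sequence has stationary ergodic increments, and is reducible if and only if $\{Z_n\}$ is.*

*(ii) If $\{Z_n\}$ is irreducible, then $V$ and $\mathcal I(a)=\mathcal J(a)-a^\top V^{-1}a$ are positive definite.*

Proof: See Appendix.

For an irreducible process we write $\Omega=\mathcal I^{-1}$.

## 3 Methodology

### 3.1 *Model setting*

We observe $X_0,\dots,X_N$ from (1). The $F_k$ are linearly independent with span $\mathcal H_F$. Fix an orthonormal basis $\{\phi_j\}$ of $\mathcal H$ and call $x_{n,j}=\langle X_n,\phi_j\rangle$ the coordinates of $X_n$.

**Assumption 1.** The $\varepsilon_n$ are i.i.d. centered Gaussian with covariance operator $\Gamma_\varepsilon$, and are independent of $\{\beta_n\}$. No nontrivial finite linear combination of the coordinates is almost surely constant in time.

**Assumption 2.** The process $\{\beta_n\}$ has stationary ergodic increments and is irreducible.

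Irreducibility says that no factor is redundant. If it fails, one factor is Gaussian white noise and can be moved into $\varepsilon_n$.

After reordering the basis, the matrix $(\langle F_k,\phi_j\rangle)_{j,k\le K}$ is invertible. Section 3.3 finds $K$ and such an ordering from the data. We fix the rotation of the factors by making this matrix the identity. Every linear functional of the signal curve $\sum_k\beta_{n,k}F_k$ then has the form $v^\top\beta_n$.

Let $U_n$ and $e_n$ be the first $K$ coordinates of $X_n$ and $\varepsilon_n$. The residual curve $W_n=\varepsilon_n-\sum_ke_{n,k}F_k$ equals $X_n-\sum_kU_{n,k}F_k$ up to a constant curve, and its first $K$ coordinates vanish. Gram–Schmidt orthonormalization of its other coordinates gives independent standard normal variables $w_{n,1},w_{n,2},\dots$. Define
$$\theta_j=\mathbb E(e_nw_{n,j}),\qquad \eta_n=e_n-\sum_j\theta_jw_{n,j},\qquad S=\mathrm{Cov}(\eta_n),\qquad Z_n=\beta_n+\eta_n.$$
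In centered form,
$$U=Z+\sum_{j\ge1}w_j\theta_j^\top,\qquad\text{with }(\beta,Z)\text{ independent of }(w_j).\tag{2}$$

When all parameters are known, observing the curves is equivalent to observing $\{Z_n\}$ and $\{w_{n,j}\}$. Thus $\{Z_n\}$ carries all the information about the factors, and we call it the *sufficient trajectory*. It equals $\{\beta_n\}$ when $S=0$.

Generalized least squares based on the first $K+p$ coordinates has error covariance $S+\sum_{j>p}\theta_j\theta_j^\top$. The decay of $\theta_j$ is therefore the relevant notion of smoothness.

### 3.2 *Estimation of the trajectories*

Equation (2) suggests regressing $U$ on the residual curves. If the loadings are fitted by least squares on $U$, however, the fitted residuals are orthogonal to $U$ and the regression is empty. We need an instrument, and we build it from the time dependence.

Put
$$\delta=1/\log N,\qquad M=\lceil\log N\rceil,\qquad m=\lceil\exp\sqrt{\log N}\rceil.$$
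List the sines and cosines of Section 2 with rational $(u_n)$, each multiplied by $(1+\sum|u_n|)^{-2}$, as $g_1,g_2,\dots$. Order them so that $g_l$ involves only the times $|n|\le l$.

Let $Y\in\mathbb V^K$ be a preliminary trajectory. Form the matrix with entries $g_l(Y_{n+\cdot})$ for $l\le M$ and $M\le n\le N-M$, and zero in the other rows. Let $G$ be this matrix with centered columns. Let $D$ be the $M\times K$ matrix with rows $N^{-1}\sum_{n=M}^{N-M}\partial_0g_l(Y_{n+\cdot})^\top$. Define
$$\widetilde G=G-Y(Y^\top Y)^{-1}Y^\top G,\qquad A=D-G^\top Y(Y^\top Y)^{-1},\qquad \Sigma=\widetilde G^\top\widetilde G/N+\delta\,\mathrm{Id},$$
$$\widehat{\mathcal I}=A^\top\Sigma^{-1}A,\qquad R=\widetilde G\,\Sigma^{-1}A\,\widehat{\mathcal I}^{-1},\qquad Q=Y-R.\tag{3}$$
Then $R^\top Y=0$ and $R^\top R/N\preceq\widehat{\mathcal I}^{-1}$. By Stein's identity, $R$ and $Y$ have nearly the same covariance with the noise, so $Q$ is an instrument.

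Let $\mathcal V_p\subset\mathbb V$ be the span of the first $K+p$ centered coordinate series. Let $P_p^Y$ be the orthogonal projection on $\{u\in\mathcal V_p:Q^\top u=0\}$, the space of instrumental variable residuals.

**Algorithm 1** (estimator of the trajectory $Zv$, for $v\in\mathbb R^K$).

1. Compute (3) from $U$, and set $Y=U-P_m^UU$.
2. Compute (3) from $Y$, and set $\hat\sigma^2=\|Rv\|^2/N$.
3. Put $p_0=0$, $p_1=m^2$ and $p_{i+1}=\lceil(1+\delta)p_i\rceil$, keeping the $p_i\le N/m$. Let $d_i=p_i-p_{i-1}$ and $y_i=(P^Y_{p_i}-P^Y_{p_{i-1}})Yv$, with $P_0^Y=0$.
4. Return $\hat z=Yv-\sum_i\lambda_iy_i$, where $\lambda_i=\{1-(\hat\sigma^2+\delta)d_i/\|y_i\|^2\}_+$.

If an inverse does not exist, return $Uv$.

### 3.3 *Estimation of the number of factors*

Fix $k_0$ so large that the first $k_0$ coordinates of $F_1,\dots,F_K$ form a matrix of rank $K$. For each $I\subset\{1,\dots,k_0\}$, compute $\widehat{\mathcal I}$ from the $|I|$-dimensional series of coordinates $Y=x_I$. Retain $I$ if the smallest eigenvalue of $\widehat{\mathcal I}$ exceeds $N^{-1/2}$. Let $\widehat K$ be the largest size of a retained set, and put the lexicographically first such set at the start of the basis.

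## 4 Estimation properties

The range of $\Gamma_\varepsilon^{1/2}$ is the Cameron–Martin space of the noise.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $v\in\mathbb R^K$.*

*(i) In probability, $\|\hat z-Zv\|^2/N\to0$ and $\|\hat z-\beta v\|^2/N\to v^\top Sv$.*

*(ii) For every $\epsilon>0$ there is a Gaussian random walk $\{\beta_n\}$ for which every estimator $\tilde z$ satisfies $\mathbb P(\|\tilde z-\beta v\|^2/N>v^\top Sv-\epsilon)\to1$. This holds even if $\tilde z$ uses $\mu$, the loadings, $\Gamma_\varepsilon$ and the law of the factors.*

*(iii) The range of $S$ is $\{a:\sum_ka_kF_k\in\mathrm{range}(\Gamma_\varepsilon^{1/2})\}$.*

*Consequently, all $K$ trajectories can be estimated consistently for every law allowed by Assumption 2 if and only if $\mathcal H_F\cap\mathrm{range}(\Gamma_\varepsilon^{1/2})=\{0\}$.*

Proof: See Appendix.

We now turn to the main result. Fix $v\ne0$, positive numbers $\alpha,L,L_0$, and the law $\mathsf P$ of the stationary ergodic increments of an irreducible process. Let $\mathcal M$ be the class of all models satisfying Assumptions 1 and 2 in which $\{\Delta Z_n\}$ has law $\mathsf P$ and
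$$\sum_jj^{2\alpha}(v^\top\theta_j)^2\le L,\qquad \sum_j|\theta_j|^2\log(j+1)\le L_0.\tag{4}$$
The second constraint only makes the set of sequences $\theta$ compact. The mean, the loadings and $\Gamma_\varepsilon$ are otherwise free. In particular, nothing is assumed about eigenvalue decay or eigenvalue gaps.

Put $\ell(\tilde z)=\|\tilde z-Zv\|^2/N$, $r_N=N^{-2\alpha/(2\alpha+1)}$, and
$$C^*=\{(2\alpha+1)L\}^{1/(2\alpha+1)}\Big(\frac{\alpha}{\alpha+1}\,v^\top\Omega v\Big)^{2\alpha/(2\alpha+1)}.$$

**Theorem 4.2.** *(i) For every $\epsilon>0$, the estimator of Algorithm 1 satisfies*
$$\sup_{\mathcal M}\ \mathbb P\{\ell(\hat z)>(C^*+\epsilon)r_N\}\to0.$$

*(ii) With the infimum taken over all estimators,*
$$\lim_{T\to\infty}\ \liminf_{N\to\infty}\ \inf_{\tilde z}\ \sup_{\mathcal M}\ \mathbb E\min\{\ell(\tilde z)/r_N,\,T\}=C^*.$$
*The same equality holds over the subclass with $S=0$, where $Z=\beta$.*

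Proof: See Appendix.

The estimators in (ii) may depend on $\mathsf P$, $\alpha$ and $L$, whereas $\hat z$ does not. Thus, to first order, nothing is lost by not knowing the dynamics or the number of unit roots.

**Proposition 4.3.** *Under Assumptions 1 and 2, with probability tending to one, $\widehat K=K$ and the retained sets of size $K$ are exactly those with an invertible loading matrix.*

Proof: See Appendix.

Consistency and, up to logarithms, the rate do not require Gaussian noise. The definitions of $\theta$, $S$ and $Z$ use only second moments, so they apply unchanged.

**Proposition 4.4.** *In Assumption 1, replace Gaussianity by $\mathbb E\langle\varepsilon_0,f\rangle^4\le c_0(\mathbb E\langle\varepsilon_0,f\rangle^2)^2$ for all $f\in\mathcal H$. Let $\{\Delta\beta_n\}$ be stationary, ergodic, centered and square integrable. Suppose that the Gaussian process with the same increment covariances is irreducible. Take the $g_l$ to be the coordinates of the increments at all lags. Then there is $c$ such that, for any sequence $1\le p\le N/m$,*
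$$\ell(Uv-P_p^UUv)=O_{\mathbb P}\Big\{\sum_{j>p}(v^\top\theta_j)^2+\frac{p\log^cN}{N}\Big\}.$$

Proof: See Appendix.

## 5 Examples

**Example 5.1.** Martínez-Hernández et al. (2020) simulate $F_1(s)=\sin2\pi s$ and $F_2(s)=\cos2\pi s$ with Brownian noise. We keep this scale for the factors. Even with known loadings, projection has error variances $3/(2\pi^2)$ and $1/(2\pi^2)$.

The Cameron–Martin space consists of the absolutely continuous functions that vanish at zero and have a square integrable derivative. It contains $F_1$, with squared norm $2\pi^2$, but not $F_2$. Hence $S=\mathrm{diag}\{1/(2\pi^2),0\}$. In the limit, Algorithm 1 divides the first error by three and removes the second, although $\Gamma_\varepsilon$ is injective.

**Example 5.2.** Let $Z_n=\varphi Z_{n-1}+\zeta_n$ be a stationary autoregression, or a random walk if $\varphi=1$. Let the $\zeta_n$ be i.i.d. with variance one and Fisher information $i_\zeta$. Then
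$$\mathcal I=(1+\varphi^2)i_\zeta-(1-\varphi^2).$$
This is $2\varphi^2$ for Gaussian innovations and $1+3\varphi^2$ for Laplace innovations. The formula is continuous at $\varphi=1$, so a unit root does not improve the rate for the trajectory.

**Example 5.3.** Let $\{Z_n\}$ be stationary Gaussian with spectral density matrix $f$, scaled so that its average over frequencies is the variance. If $f^{-1}$ is integrable, Kolmogorov's interpolation formula gives
$$\mathcal I=\mathrm{ave}(f^{-1})-\{\mathrm{ave}(f)\}^{-1}.$$
The risk depends on the whole spectrum, and the long-run covariance $f(0)$ has no special role.

## 6 Discussion

Two separate quantities govern the recovery of the factors. The position of the loadings relative to the Cameron–Martin space determines whether any noise must remain. The form $\mathcal J-V^{-1}$ determines how accurately the rest can be removed from a sample of curves.

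The results have limits. The exact constant is proved for Gaussian noise only. The convergence in Theorem 4.2 is uniform over loadings and noise covariances, but not over the law $\mathsf P$. When $v^\top\Omega v=0$, the theorem shows that the loss is $o_{\mathbb P}(r_N)$ but does not give its order. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

## Appendix A. Proofs

We write $\xi\prec a$ if $\mathbb P(\xi\le a\log^cN)\to1$ for some constant $c$. A bound indexed by $p$, $i$ or $h$ holds for all indices on one event. Note that $m$ grows faster than every power of $\log N$ and more slowly than every power of $N$.

For $h\in\ell^2$ put $w(h)=\sum_jh_jw_j$. We regard a sequence $\vartheta=(\vartheta_j)$ in $\mathbb R^K$ as a matrix with $K$ columns in $\ell^2$, and put $w(\vartheta)=\sum_jw_j\vartheta_j^\top$. The subscripts $\le p$ and $>p$ set the other terms of a sequence to zero. Let $\mathbf w_p=(w_1,\dots,w_p)$.

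We often use the following fact (Davidson and Szarek, 2001). For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$.

**Proof of Proposition 2.1:** For finitely supported $u$ with sum zero, let $\Phi(u)=\mathbb E\exp(i\sum u_n^\top Z_n)$. The process is reducible if and only if there are $b\ne0$ and $a$ such that
$$\Phi(u+rb)=\Phi(u)\exp\Big(-\sum r_na^\top u_n-\tfrac12a^\top b\sum r_n^2\Big)\tag{A.1}$$
for all such $u$ and all finitely supported real $r$ with sum zero.

Indeed, a reducible process satisfies (A.1) with $a$ equal to $a_0$ times the variance of the Gaussian sequence. Conversely, $u=0$ gives the required law of $\{b^\top\Delta Z_n\}$. If $a^\top b=0$, independence is trivial. Otherwise it follows, with $a_0=a/a^\top b$, by taking all $u_n$ orthogonal to $a$.

Adding i.i.d. $N(0,S')$ vectors multiplies $\Phi$ by $\exp(-\frac12\sum u_n^\top S'u_n)$. This only changes $a$ into $a+S'b$ in (A.1). The product of an ergodic system and an i.i.d. system is ergodic, so (i) follows.

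For (ii), $V(b)=0$ forces $b^\top\Delta Z_n=0$, so $V$ is positive definite. Suppose that $\mathcal I(a)\le0$ for some $a\ne0$. Put $b=V^{-1}a$ and $\gamma=a^\top b=V(b)$, so that $\mathcal J(a)\le\gamma$. The Riesz theorem gives variables $\psi_n$, jointly stationary with the increments, such that
$$\mathbb E(\psi_ng)=\mathbb E(a^\top\partial_ng)\quad(g\in\mathcal T),\qquad\mathbb E\psi_n^2=\mathcal J(a).$$
Taking $g=\sin(xa^\top\Delta Z_0)$ with small $x$ shows that $\mathcal J(a)>0$. Hence $b\ne0$.

Taking $g=x^{-1}\sin\{x(Zb)_n\}$ and letting $x\to0$ gives $\mathbb E\{\psi_n(Zb)_n\}=\gamma N/(N+1)$. Therefore
$$\sum_{n=0}^N\mathbb E\{\psi_n-(Zb)_n\}^2\le2\gamma.$$
By stationarity, $N\,\mathbb E(\Delta\psi_1-b^\top\Delta Z_1)^2\le8\gamma$ for every $N$. So $\Delta\psi_n=b^\top\Delta Z_n$, and $\sum r_nb^\top Z_n=\sum r_n\psi_n$. It follows that
$$\frac{d}{dx}\Phi(u+xrb)=-\sum_nr_na^\top(u_n+xr_nb)\,\Phi(u+xrb).$$
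Solving this equation gives (A.1), a contradiction. Neither this argument nor the invariance of reducibility used ergodicity. $\Box$

The upper bounds rest on three lemmas. Only the first uses the dynamics.

**Lemma A.1.** *Let $\{Z_n^*\}$ be irreducible with stationary ergodic increments, and let $\Omega^*$ be its matrix $\Omega$. If $\|Y-Z^*\|=o_{\mathbb P}(\sqrt N)$, then for a constant $C$, with probability tending to one,*
$$N\|(Y^\top Y)^{-1}\|\le C,\qquad\|\widehat{\mathcal I}^{-1}\|\le C.\tag{A.2}$$
*Moreover, $v^\top\widehat{\mathcal I}^{-1}v\le v^\top\Omega^*v+o_{\mathbb P}(1)$. For the first bound in (A.2), irreducibility can be replaced by positive definiteness of $V$.*

*Proof.* By passing to subsequences, we may assume that $\|Y-Z^*\|/\sqrt N\to0$ almost surely.

We use an elementary fact. Let $q$ be a positive definite form, and let $A_N\succeq0$ satisfy $\liminf a_N^\top A_Na_N\ge q(a)$ whenever $a_N\to a$. By compactness of the sphere, $A_N^{-1}$ is eventually bounded. Taking $a_N=A_N^{-1}v$ along convergent subsequences gives
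$$\limsup v^\top A_N^{-1}v=\limsup\,(2v^\top a_N-a_N^\top A_Na_N)\le v^\top q^{-1}v.$$

Let $B_n$ be the sample covariance matrix, with divisor $k$, of $Z_n^*,\dots,Z^*_{n+k-1}$. Cut the sample into blocks of length $k$ and average over the $k$ offsets. This gives
$$Z^{*\top}Z^*\succeq\sum_{n=0}^{N+1-k}B_n\mathbf 1(\|B_n\|\le T).$$
Apply the ergodic theorem, let $T\to\infty$, and take the supremum over $k$. Almost surely, $\liminf\|Yb_N\|^2/N\ge V(b)$ whenever $b_N\to b$. So the fact applies to $Y^\top Y/N$ with $q=V$.

For $c\in\mathbb R^M$ and $u=(Y^\top Y)^{-1}Y^\top Gc$,
$$\begin{aligned}a^\top\widehat{\mathcal I}a&\ge2c^\top Aa-c^\top\Sigma c\\&=2c^\top Da-\|Gc\|^2/N-\delta|c|^2-(2u^\top a-\|Yu\|^2/N)\\&\ge2c^\top Da-\|Gc\|^2/N-\delta|c|^2-Na^\top(Y^\top Y)^{-1}a.\end{aligned}$$
Fix a finitely supported $c$ and put $g=\sum c_lg_l$. Both $g$ and $\partial_0g$ are bounded and Lipschitz. For $a_N\to a$, the ergodic theorem therefore gives
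$$\liminf a_N^\top\widehat{\mathcal I}a_N\ge2\mathbb E(a^\top\partial_0g)-\mathbb Eg^2-a^\top V^{-1}a.$$
There are countably many $g_l$, so one null set serves for all $c$. By dominated convergence, rational frequencies suffice in the definition of $\mathcal J$. The supremum over $c$ is thus $\mathcal I(a)$, and the fact applies to $\widehat{\mathcal I}$. $\Box$

**Lemma A.2.** *Let $\mathcal E\subset\ell^2$ be a nonrandom subspace of dimension at most $k$, where $1\le k\le N$. Let $\vartheta$ be nonrandom with bounded norm, and let $Z^*$ be independent of $\{w_{n,j}\}$. Suppose that $\|Y-Z^*-w(\vartheta)\|\prec\sqrt k$ and $\|(Y^\top Y)^{-1}\|\prec1/N$. Then, for all unit vectors $h\in\mathcal E$,*
$$\big|(Y^\top Y)^{-1/2}\{Y^\top w(h)-N\vartheta^\top h\}\big|\prec\sqrt k,\qquad\big|\widetilde G^\top w(h)-NA\vartheta^\top h\big|\prec\sqrt{Nk}.\tag{A.3}$$

*Proof.* All expressions are linear in $h$. A second-moment bound for fixed $h$ becomes uniform, at the cost of a factor $k$, by summing over an orthonormal basis of $\mathcal E$. Put $Y^\circ=Z^*+w(\vartheta)$ and note that $\|w(h)\|\prec\sqrt N$.

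Both $w(\vartheta)^\top w(h)-N\vartheta^\top h$ and $(Y-Y^\circ)^\top w(h)$ have norm $\prec\sqrt{Nk}$. The projection of $w(h)$ on the columns of $Z^*$ has norm $\prec\sqrt k$. Also $\|(Y^\top Y)^{-1/2}Z^{*\top}\|\prec1$, because $\|Y-Z^*\|\prec\sqrt N$. Together these prove the first bound.

Let $\omega_n=\sum_jh_jw_{n,j}$. Before centering, $Y_n^\circ$ equals $(\vartheta^\top h)\omega_n$ plus a term independent of $\omega$. Condition on these terms. Regard $f_n=g_l(Y^\circ_{n+\cdot})$, set to zero near the ends of the sample, as a function of $\omega$. Gaussian integration by parts, applied twice (Stein, 1981), gives
$$\mathbb E\Big\{\sum_n\Big(\omega_nf_n-\frac{\partial f_n}{\partial\omega_n}\Big)\Big\}^2\le\mathbb E\sum_nf_n^2+\mathbb E\sum_{n,n'}\Big(\frac{\partial f_n}{\partial\omega_{n'}}\Big)^2=O(N).$$
Centering adds the term $\bar\omega\sum f_n$, whose second moment is also $O(N)$. Hence
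$$|G^\top w(h)-ND\vartheta^\top h|\prec\sqrt{Nk}$$
when $G$ and $D$ are computed from $Y^\circ$.

Replacing $Y^\circ$ by $Y$ changes $G$ by $\prec\sqrt k$ and $ND$ by $\prec\sqrt{Nk}$, since the $g_l$ and their gradients are uniformly Lipschitz. So the last display also holds for $Y$. Now subtract $G^\top Y(Y^\top Y)^{-1}\{Y^\top w(h)-N\vartheta^\top h\}$. By the first bound and $\|G\|\prec\sqrt N$, this term is $\prec\sqrt{Nk}$. $\Box$

From now on, $\mathcal E$ is the span of the first $m$ unit vectors and the columns of $\theta$. Let $\mathcal G$ be the $\sigma$-field generated by $Z$ and $\{w(h):h\in\mathcal E\}$. The next lemma produces a Gaussian sequence model without splitting the sample.

**Lemma A.3.** *Let $\vartheta$ be nonrandom, with bounded norm and columns in $\mathcal E$. Let $Y$ be $\mathcal G$-measurable with columns in $\mathcal V_m$. Suppose that (A.2) holds and $\|Y-Z-w(\vartheta)\|\prec\sqrt m$. Put $t=\vartheta v$ and $\hat\sigma=\|Rv\|/\sqrt N$. On an enlarged probability space there are i.i.d. standard normal $\xi_j$ such that $\hat t_j=t_j+\hat\sigma\xi_j/\sqrt N$ satisfies*
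$$\|P_p^YYv-w(\hat t_{\le p})\|\prec\sqrt m+\sqrt p\,|t|+p/\sqrt N,\qquad m\le p\le N/m.$$

*Proof.* Obtain $w'$ from $w$ by replacing its restriction to $\mathcal E$ with an independent copy. Then $w'$ is independent of $\mathcal G$. With $h_{\mathcal E}$ the projection of $h$ on $\mathcal E$,
$$w(h)=w'(h)+w(h_{\mathcal E})-w'(h_{\mathcal E}).\tag{A.4}$$
Write $Rv=\hat\sigma\sqrt N\,u$ with $u\in\mathbb V$ a $\mathcal G$-measurable unit vector, and set $\xi_j=u^\top w_j'$. Let $H=Y(Y^\top Y)^{-1}Q^\top$.

Since $\|\Sigma^{-1}A\widehat{\mathcal I}^{-1}\|^2\le\delta^{-1}\|\widehat{\mathcal I}^{-1}\|$, Lemma A.2 gives, for unit $h\in\mathcal E$,
$$|R^\top w(h)-N\vartheta^\top h|\prec\sqrt{Nm},\qquad\|Hw(h)\|\prec\sqrt m.$$
The matrices $R/\sqrt N$ and $H$ have rank at most $K$, are bounded by (A.2), and are independent of $w'$. Also $\vartheta^\top h_{\mathcal E}=\vartheta^\top h$. Thus (A.4) yields
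$$|\mathbf w_p^\top Rv-N\hat t_{\le p}|\prec\sqrt{Nm},\qquad\|H\mathbf w_p\|\prec\sqrt p.\tag{A.5}$$

Put $\widetilde{\mathbf w}=(\mathrm{Id}-H)\mathbf w_p$. Its singular values differ from $\sqrt N$ by $\prec\sqrt p$, so it has rank $p$. We have $\mathcal V_p=\mathrm{span}(U,w_1,\dots,w_p)$ and $Q^\top Y=Y^\top Y$. Hence the range of $P_p^Y$ has dimension at most $p$ and contains the columns of $\widetilde{\mathbf w}$. These columns are therefore a basis of the range.

Because $\widetilde{\mathbf w}^\top Y=\mathbf w_p^\top R$,
$$P_p^YYv-w(\hat t_{\le p})=\widetilde{\mathbf w}(\widetilde{\mathbf w}^\top\widetilde{\mathbf w})^{-1}\big(\mathbf w_p^\top Rv-\widetilde{\mathbf w}^\top\widetilde{\mathbf w}\,\hat t_{\le p}\big)-H\mathbf w_p\hat t_{\le p}.$$
By (A.5) and $\|\widetilde{\mathbf w}^\top\widetilde{\mathbf w}-N\,\mathrm{Id}\|\prec\sqrt{Np}$, the norm of this vector is $\prec\sqrt m+\sqrt p\,|\hat t_{\le p}|$. Finally, $|\hat t_{\le p}|\prec|t|+\sqrt{p/N}$. $\Box$

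**Proof of Theorem 4.2(i):** Put $\sigma^2=v^\top\Omega v$. The estimator uses only $U$ and the spaces $\mathcal V_p$, so its loss is a function of $(Z,w,\theta)$. By compactness it suffices to treat a sequence of models along which $\theta\to\theta^*$ in $\ell^2$. We realize all of them with the same $(Z,w)$.

*Step 1: the preliminary trajectory.* By Proposition 2.1, Lemma A.1 applies to $U$ with $Z^*=Z+w(\theta^*)$. Apply Lemma A.3 to each column of $U$, with $\vartheta=\theta$ and $p=m$. The trajectory $Y$ of Algorithm 1 then satisfies
$$\|Y-Z-w(\theta_{>m})\|\prec\sqrt m.$$
It is $\mathcal G$-measurable and has columns in $\mathcal V_m$. Since $|\theta_{>m}|\to0$, Lemma A.1 applies to $Y$ with $Z^*=Z$. This gives (A.2) and $\hat\sigma^2\le\sigma^2+o_{\mathbb P}(1)$. Hence Lemma A.3 applies to $Y$ with $t=\theta_{>m}v$.

*Step 2: one block.* By (4), $|t|\le L^{1/2}m^{-\alpha}$. Fix $0<c<\min(\alpha,1/2)$ and put $\epsilon_N=m^{-c}$, so that $\epsilon_N=o(\delta)$. There are $O(\log^2N)$ blocks, and $d_i\ge\delta p_i/2$.

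Let $t^i$ and $\hat t^i$ be the restrictions of $t$ and $\hat t$ to $(p_{i-1},p_i]$. Write
$$u=(N/d_i)^{1/2}t^i,\qquad\nu=(N/d_i)^{1/2}(\hat t^i-t^i),\qquad x=|u+\nu|,\qquad\hat x=\|y_i\|/\sqrt{d_i}.$$
Use Lemma A.3, the singular value bound for $\mathbf w_{p_i}$, and Gaussian tail bounds. With probability tending to one, $\hat\sigma\le C$ and, for all blocks,
$$\|y_i-w(\hat t^i)\|\le\epsilon_N\sqrt{d_i},\quad|\hat x-x|\le\epsilon_N,\quad\big||\nu|^2-\hat\sigma^2\big|\le\epsilon_N,\quad|u^\top\nu|\le\epsilon_N|u|.\tag{A.6}$$

We work on this event. If $|u|^2\le\delta/2$, then $\hat x^2\le\hat\sigma^2+\delta$ and $\lambda_i=0$. Conversely, if $\lambda_i=0$, then $|u|^2\le2\delta$.

Suppose that $\lambda_i>0$. Then $|u|^2>\delta/2$ and $x\ge\sqrt\delta/2$. The function $l\mapsto|l(u+\nu)-u|^2$ is minimized at $l^\circ=1-(u+\nu)^\top\nu/x^2$. Using $|u|\le x+C$, we get
$$x|\lambda_i-l^\circ|\le3\epsilon_N+\{\delta+C\epsilon_N(1+x)\}/x\le C\sqrt\delta.$$
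So the value at $\lambda_i$ exceeds the minimum by at most $C\delta$. The minimum is at most the value at $l=|u|^2/(|u|^2+\hat\sigma^2)$, where the cross term is at most $\epsilon_N\hat\sigma$.

In all cases, therefore,
$$|\lambda_i\hat t^i-t^i|^2\le\min_l\big\{(1-l)^2|t^i|^2+l^2\hat\sigma^2d_i/N\big\}+C\min\big(|t^i|^2,\delta d_i/N\big).\tag{A.7}$$

*Step 3: summation.* If $\lambda_i>0$ and $i\ge2$, then $\delta^2p_{i-1}/(2N)\le|t^i|^2\le Lp_{i-1}^{-2\alpha}$. So every block with $\lambda_i>0$, including the first, has $d_i\prec Nr_N$. By Step 1 and (A.6),
$$\Big\|\hat z-Zv-w\Big(t-\sum_i\lambda_i\hat t^i\Big)\Big\|=o_{\mathbb P}\big(\sqrt{Nr_N}\big).$$
On the span of $t$ and the first $N/m$ unit vectors, $\|w(h)\|^2\le\{1+o_{\mathbb P}(1)\}N|h|^2$ uniformly. It remains to sum (A.7) and add the tail of $t$ beyond the last block.

For any $p\ge m^2$, the last terms of (A.7) sum to at most $C(2\delta p/N+Lp^{-2\alpha})$. With $p=(N/\delta)^{1/(2\alpha+1)}$ this is $o(r_N)$.

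In the first terms take $l=\{1-(p_{i-1}/p_*)^\alpha\}_+$, where $p_*=\kappa N^{1/(2\alpha+1)}$ and $\kappa>0$. The squared bias, including the tail, is at most $Lp_*^{-2\alpha}$. The variance terms form a Riemann sum for $(\hat\sigma^2p_*/N)\int_0^1(1-x^\alpha)^2dx$. Thus
$$\frac{\ell(\hat z)}{r_N}\le L\kappa^{-2\alpha}+\frac{2\alpha^2\sigma^2\kappa}{(\alpha+1)(2\alpha+1)}+o_{\mathbb P}(1).$$
The infimum over $\kappa$ of the deterministic part is $C^*$. $\Box$

**Proof of Theorem 4.2(ii):** By (i), it suffices to prove the lower bound on the subclass $S=0$ when $\sigma^2=v^\top\Omega v>0$. Put
$$a=\Omega v/\sigma^2,\qquad b=V^{-1}a,\qquad\gamma=a^\top b=V(b).$$
Then $v^\top a=1$ and $\mathcal J(a)-\gamma=\sigma^{-2}$. Define $p_*$ by $p_*^{2\alpha+1}=(\alpha+1)(2\alpha+1)LN/(\alpha\sigma^2)$, so that
$$C^*r_N=\frac{\alpha}{\alpha+1}\,\frac{\sigma^2p_*}{N}.$$

*Step 1: a submodel.* Let $p=\lfloor p_*\rfloor$ and $t\in\mathbb R^p$. Take $\beta=Z$ with increment law $\mathsf P$, and define
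$$F_k=\phi_k-b_k\sum_{j\le p}\frac{t_j}{j}\phi_{K+j},\qquad e_n=a\sum_{j\le p}t_jw_{n,j},\qquad\varepsilon_n=\sum_ke_{n,k}F_k+\sum_{j\ge1}\frac{w_{n,j}}{j}\phi_{K+j}.$$
Both assumptions hold, $S=0$ and $\theta_j=t_ja$. The first $K+p$ centered coordinates are equivalent to
$$U=Z+\mathbf w_pt\,a^\top,\qquad\mathbf y=\mathbf w_p-Ub\,t^\top.\tag{A.8}$$
The other coordinates are independent noise.

Give the first $K+p$ coordinates of $\mu$ a normal prior, and let its variance tend to infinity with $N$ fixed. The sample means then become independent of everything else, up to a vanishing error in total variation. Since the loss is bounded, we need only consider possibly randomized estimators based on (A.8). We condition on the randomization.

*Step 2: a prior on a sphere.* Fix $\epsilon\in(0,1)$. Choose a smooth compactly supported density $\pi$ with second moment below one and Fisher information at most $1+\epsilon$. For $\epsilon p_*\le j<p_*$, let the $t_j/\tau_j$ be independent with density $\pi$, where
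$$\tau_j^2=(\sigma^2/N)\{(p_*/j)^\alpha-1\}.$$
Set the other $t_j$ with $j>1$ to zero. Choose a constant $T_0$ such that $\rho^2=T_0r_N$ always exceeds $2\sum_{j>1}t_j^2$. Define $t_1>0$ by $|t|=\rho$.

We have $\sum j^{2\alpha}\tau_j^2\le\{1+o(1)\}L$, and each term is $O(1/p_*)$. Also $\rho^2\log p_*\to0$. By Chebyshev's inequality, (4) holds with prior probability tending to one.

*Step 3: reduction to estimating $t$.* By (A.8), $Zv=Uv-\rho^2Ub-\mathbf yt$. Since $V(b)<\infty$, we have $\|Ub\,t^\top\|=o_{\mathbb P}(\sqrt N)$. So the smallest singular value of $\mathbf y$ is $\{1-o_{\mathbb P}(1)\}\sqrt N$.

Given $\tilde z$, regress $Uv-\rho^2Ub-\tilde z$ on $\mathbf y$, and project the coefficient on the ball of radius $\rho$. The result $\tilde t$ satisfies $|\tilde t-t|^2\le\min[4\rho^2,\{1+o_{\mathbb P}(1)\}\ell(\tilde z)]$. Hence, uniformly in $\tilde z$,
$$\mathbb E\min\{\ell(\tilde z),4T_0r_N\}\ge\mathbb E|\tilde t-t|^2-o(r_N).\tag{A.9}$$

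*Step 4: the information.* Temporarily replace $Z$ by $Z'=Z+\varsigma\Xi$, where $\Xi$ is an independent standard Gaussian element of $\mathbb V^K$ and $\varsigma>0$. Then $Z'$ has a smooth positive density $f$, and $\psi=-\nabla\log f(Z')=\mathbb E(\Xi\mid Z')/\varsigma$ is square integrable.

Averaging $g\in\mathcal T$ over $\Xi$ gives another element of $\mathcal T$, with the same expected derivative and no larger second moment. Trigonometric polynomials are dense in $L^2$. Therefore $\mathbb E(\psi a)_n^2\le\mathcal J(a)$ for every $n$. Moreover, $\mathbb E(\psi a)^\top Z'b=N\gamma$.

The map from $(Z',\mathbf w_p)$ to $(U,\mathbf y)$ has Jacobian one. Its inverse is
$$\mathbf w_p=\mathbf y+Ub\,t^\top,\qquad Z'=U-\mathbf w_pt\,a^\top.$$
For a free coordinate $t_j$, the vector $h=\partial t/\partial t_j$ is orthogonal to $t$, and $|h|^2=1+t_j^2/t_1^2=1+O(1/p_*)$. At fixed data, the derivatives of $\mathbf w_p$ and $Z'$ are $Ub\,h^\top$ and $-\mathbf w_ph\,a^\top$. The score for $t_j$ is therefore
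$$(\mathbf w_ph)^\top(\psi a-Ub).$$
As $h\perp t$, the vector $\mathbf w_ph$ is independent of $(Z',U)$. The Fisher information is $|h|^2\,\mathbb E\|\psi a-Ub\|^2$, which is at most
$$|h|^2\big[(N+1)\{\mathcal J(a)+\gamma\}-2N\gamma+N\gamma^2\rho^2+N\varsigma^2|b|^2\big]=N\{\sigma^{-2}+o(1)+O(\varsigma^2)\}.$$

The van Trees inequality bounds the Bayes squared error from below by the reciprocal of the sum of the expected Fisher information and the information of the prior (Gill and Levit, 1995). Apply it to each free $t_j$, conditionally on the other free coordinates.

Now let $\varsigma\to0$ with $N$ fixed. The bound passes to the limit for bounded continuous estimators, and then for all bounded estimators by $L^2$ approximation. For large $N$,
$$\mathbb E|\tilde t-t|^2\ge\frac1{1+\epsilon}\sum_{\epsilon p_*\le j<p_*}\frac1{N\sigma^{-2}+\tau_j^{-2}}\ge\frac{\sigma^2p_*}{(1+\epsilon)N}\Big\{\frac\alpha{\alpha+1}-\epsilon-o(1)\Big\}.$$
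Combine this with (A.9). The prior mass outside $\mathcal M$ contributes $o(r_N)$ to the truncated risk. Letting $T\to\infty$ and then $\epsilon\to0$ completes the proof. $\Box$

**Proof of Theorem 4.1:** (i) By Proposition 2.1, $\{Z_n\}$ is irreducible. Step 1 of the proof of Theorem 4.2(i) is valid for every fixed $\theta\in\ell^2$. It gives $\|Y-Z\|=o_{\mathbb P}(\sqrt N)$ and $|t|\to0$.

The $y_i$ are orthogonal and $0\le\lambda_i\le1$. With $p$ the last endpoint, Lemma A.3 gives
$$\|\hat z-Yv\|\le\|P_p^YYv\|=o_{\mathbb P}(\sqrt N).$$
This proves the first limit. The second follows because $\|(Z-\beta)v\|^2/N\to v^\top Sv$.

(ii) Let $\beta_0$ and the $\Delta\beta_n$ be i.i.d. $N(0,T\,\mathrm{Id})$. This process is irreducible, and the precision matrix of $(\beta_0,\dots,\beta_N)$ has norm at most $4/T$.

Write $\eta_n=S^{1/2}\eta_n'$ with $\eta'_n$ standard normal. Given the data, $(\eta'_n)$ is Gaussian with precision at most $(1+4\|S\|/T)\mathrm{Id}$. Hence $\beta v$ is conditionally Gaussian on $\mathbb V$, with covariance at least $v^\top Sv\,(1+4\|S\|/T)^{-1}\mathrm{Id}$. A spherical Gaussian law gives no more mass to a ball than to the ball of the same radius about its mean. The law of large numbers now gives the claim for large $T$.

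(iii) The range of $\Gamma_\varepsilon^{1/2}$ consists of the curves $\mathbb E(\xi\varepsilon_0)$, with $\xi$ in the closed linear span of the coordinates of $\varepsilon_0$. This span is generated by $\eta_0$ and the $w_{0,j}$. We have $\mathbb E(\xi\varepsilon_0)=\sum a_kF_k$ exactly when $\mathbb E(\xi e_0)=a$ and $\mathbb E(\xi W_0)=0$. The second condition means that $\xi=c^\top\eta_0$ for some $c$. The first then reads $a=Sc$. $\Box$

**Proof of Proposition 4.3:** Suppose that $|I|=K$ and the loading matrix of $x_I$ is invertible. Irreducibility is preserved by invertible linear maps, so $x_I$ is irreducible by Proposition 2.1. By Lemma A.1, $I$ is retained with probability tending to one.

For any other $I$ with $|I|\ge K$, some nontrivial combination of the columns of $x_I$ contains no factor. By Assumption 1 it is nondegenerate, and we scale it to a standard Gaussian white noise $\omega$. Then $x_I=Z^*+\omega\vartheta_1^\top$, with $\vartheta_1\ne0$ and $Z^*$ independent of $\omega$.

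Assumption 1 also makes the variance $V$ of $x_I$ positive definite, which gives the first bound in (A.2). So Lemma A.2 applies with $k=1$ and $\omega$ in place of $w_1$. Since $\widetilde G^\top\omega=0$, it gives $|A\vartheta_1|\prec N^{-1/2}$. Therefore $\vartheta_1^\top\widehat{\mathcal I}\vartheta_1\prec1/N$, and $I$ is rejected with probability tending to one. $\Box$

**Proof of Proposition 4.4:** The proof of Lemma A.1 applies to $Y=U$, with the supremum in $\mathcal J$ taken over linear functions of the increments. This supremum and $V$ depend only on second moments, so we may compute them for the Gaussian counterpart of $U$, which is irreducible.

For a Gaussian process, a variable in the closed linear span of the increments that represents $a^\top\partial_0$ on linear functions also represents it on $\mathcal T$, by integration by parts. The linear supremum is thus at least $\mathcal J(a)$. The proof of Proposition 2.1(ii) gives the positivity needed for (A.2).

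Next, (A.3) holds with $\vartheta=\theta$, $\mathcal E=\mathbb R^p$ and $k=p$. To see this, write $U=\beta+e$, fix a unit vector $h$, and put $\omega_n=\sum h_jw_{n,j}$.

- The projection of $w(h)$ on the columns of $\beta$ has second moment at most $K$.
- At each lag $l$, the sums $\sum_n\Delta\beta_{n+l}\omega_n$ and $\sum_n\{e_{n+l}\omega_n-\mathbf 1(l=0)\theta^\top h\}$ have second moments $O(N)$.
- Before centering, $\|G\|\prec\sqrt N$. Also $|\bar\omega|\prec\sqrt{p/N}$ uniformly in $h$, so centering contributes $\prec\sqrt{Np}$.

These facts replace the Gaussian calculations in Lemma A.2. Put $t=\theta v$. As in Lemma A.3, we obtain
$$|\mathbf w_p^\top Rv-Nt_{\le p}|\prec\sqrt{Np},\qquad\|H\mathbf w_p\|\prec\sqrt p.$$

For i.i.d. isotropic vectors whose linear functionals have bounded kurtosis, the smallest eigenvalue of the sample second-moment matrix is at least $1-O_{\mathbb P}(\sqrt{p/N})$ (Oliveira, 2016). Centering changes $\mathbf w_p$ by $O_{\mathbb P}(\sqrt p)$. So, with probability tending to one, $\widetilde{\mathbf w}=(\mathrm{Id}-H)\mathbf w_p$ has smallest singular value at least $\sqrt N/2$ and spans the range of $P_p^U$.

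Let $u=Uv-\mathbf w_pt_{\le p}=Zv+w(t_{>p})$. Then
$$\widetilde{\mathbf w}^\top u=\mathbf w_p^\top Rv-\mathbf w_p^\top\mathbf w_pt_{\le p}+(H\mathbf w_p)^\top\mathbf w_pt_{\le p}.$$
This has norm $\prec\sqrt{Np}$, because $\mathbb E|\mathbf w_p^\top\mathbf w_pt_{\le p}-Nt_{\le p}|^2=O(Np)$. Thus $\|P_p^Uu\|\prec\sqrt p$. Finally,
$$Uv-P_p^UUv-Zv=w(t_{>p})-P_p^Uu+(\mathrm{Id}-P_p^U)H\mathbf w_pt_{\le p},$$
and $\mathbb E\|w(t_{>p})\|^2=N|t_{>p}|^2$. $\Box$
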